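# HIDDEN CONVEXITY IN DISCRETE RECURSIVE CAUSAL MODELS WITH CORRELATED ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recursive path diagram with correlated errors defines two standard models for a contingency table, its conditional independence model and its nested Markov model. We give a condition on the diagram under which, for either model, every stationary point of the likelihood is a global maximum. For a positive table this maximum is unique and is the solution of a convex programme. The condition is also necessary for uniqueness if the diagram is ancestral and each endogenous variable has an exogenous cause of its own. For an arbitrary recursive diagram, the same programme yields the maximum likelihood estimate whenever the table is close enough to the model. For unrestricted tables of growing size, fitting is NP-hard for a fixed diagram with five vertices.

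*2020 Mathematics subject classification:* 62H22, 62H17, 90C25.
*Keywords and phrases:* causal models, correlated errors, contingency tables, maximum likelihood, geometric programming.

## Introduction

Kiiveri, Speed and Carlin (1984) proposed a standard form for the path diagrams of Wright (1921), with the aim of defining, fitting and testing discrete and continuous causal models in the same way. Their factorisation settles the problem of fitting. The likelihood splits into an exponential family for the exogenous variables and one regression for each endogenous variable, and so it has no false maxima. They mention that some writers also draw edges for the errors in the equations, but their own graphs have none.

Such edges are needed as soon as two variables have an unobserved common cause. The independence constraints which they express were described by Richardson and Spirtes (2002) and Richardson (2003). Further constraints, see Tian and Pearl (2002), lead to the nested Markov model of Richardson *et al.* (2023). For discrete variables both models are smooth (Evans and Richardson (2014, 2019)), and the second captures all the equality constraints due to hidden causes (Evans (2018)).

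Much less is known about their likelihoods. In the Gaussian case a single pair of correlated errors can produce several modes, as Drton and Richardson (2004) showed. In the discrete case the algorithms of Drton and Richardson (2008) and Evans and Richardson (2010) improve one block of parameters at a time, which does not by itself guarantee a global maximum. The constraints equate sums of probabilities with products, so in general they are neither linear nor log-linear. When can a solution of the likelihood equations be trusted?

We shall show that the discrete problem is often convex in disguise. If each equation is relaxed to say that the sum is *at most* the product, the constraints become convex in the logarithms. The question is then whether the probability which has been lost can be put back. It can if every *intrinsic* set of variables having three or more *terminal* members has all its errors joined in pairs; these terms are defined below. For example, the independence model for two responses observed over any number of waves, each depending on its own previous value, has a unimodal likelihood whatever the pattern of correlated errors. For ancestral diagrams in which each endogenous variable has an exogenous cause of its own, we prove that the condition is necessary as well.

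The closest earlier result is that of Evans and Richardson (2013), building on Bergsma and Rudas (2002). They found that three terminal vertices is also the point at which a certain parametrisation ceases to be variation independent. The joining of two consistent margins, which we apply to the lost probability, is classical; see Vorob'ev (1962). Geometric programming was used for other multinomial likelihoods by Mazumdar and Jefferson (1983). The link between uniqueness and convexity is of the kind studied by Bauschke *et al.* (2009).

Section 2 contains the main theorem. In Section 3 we describe the convex programme and prove that, for every recursive diagram, it gives the maximum likelihood estimate for tables near the model. Section 4 shows that fitting arbitrary tables is NP-hard in general. We do not obtain a necessary and sufficient condition for diagrams which are not ancestral, or which lack the exogenous causes just mentioned.

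## 2. General results

**2.1. *Diagrams.*** A *diagram* has a finite set $V=V_x\cup V_n$ of vertices, divided into *exogenous* and *endogenous* ones, and three kinds of edge:

- *lines* $i-j$ join exogenous vertices;
- *arrows* $i\to j$ end at endogenous vertices, and we call $i$ a *direct cause* of $j$;
- *arcs* $i\leftrightarrow j$ join endogenous vertices and stand for correlated errors.

A pair may carry both an arrow and an arc. All our diagrams are *recursive*, meaning that the arrows form no cycle, and we number the vertices so that $i<j$ whenever $i\to j$.

We call $i$ an *ancestor* of $j$ if a chain of one or more arrows leads from $i$ to $j$. A diagram is *ancestral* if no arc joins a vertex to one of its ancestors. A *private cause* of $j$ is an exogenous vertex $j^*$ whose only arrow is $j^*\to j$.

For $A\subseteq V_n$, let $\bar A$ consist of $A$ and the direct causes of its members. The *districts* of $A$ are its connected components under the arcs lying within $A$. We call $A$ *complete* if every two of its vertices are joined by an arc. The two models correspond to two meanings of the statement that $j\in A$ is *terminal* in $A$:

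(O) $j$ is not an ancestor of any vertex of $A$;

(N) $j$ is not a direct cause of any vertex of $A$.

Either may be adopted throughout. We write $H(A)$ for the set of terminal vertices of $A$, and use only the following properties, which hold for both.

(T1) The last vertex of $A$ is terminal, and every vertex of $A$ is terminal or is an ancestor of a terminal vertex.

(T2) If $B\subseteq A$, then $B\cap H(A)\subseteq H(B)$.

(T3) A terminal vertex of $A$ is not a direct cause of any vertex of $A$.

The *intrinsic* sets form the smallest family which contains the districts of $V_n$ and, along with any $C$, the districts of $C\setminus j$ for all $j\in H(C)$. A set is *admissible* if all its districts are intrinsic. By (T2), removing a terminal vertex from an admissible set leaves an admissible set. We shall write $A_j=\{i\in A:i\le j\}$.

EXAMPLE 1. Let $V_x=\{1\}$, with arrows $1\to2\to4$ and arcs $2\leftrightarrow3\leftrightarrow4$. The intrinsic sets are $\{2,3,4\}$, $\{2,3\}$ and the three singletons. Only the first is not complete, and its terminal vertices are 3 and 4.

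EXAMPLE 2. Let $V_x=\{1,2\}$, with edges $1\to3\leftrightarrow4\leftrightarrow5\leftarrow2$. The intrinsic set $\{3,4,5\}$ is not complete and has three terminal vertices.

LEMMA 1. *If $B$ and $C$ are intrinsic and $H(B)\subseteq C$, then $B\subseteq C$.*

PROOF. There are sets $C^0,\dots,C^m=C$ such that $C^0$ is a district of $V_n$ and $C^{l+1}$ is a district of $C^l\setminus j_l$, where $j_l\in H(C^l)$. Since $B$ is connected by arcs and meets $C$, it lies in $C^0$. If $B\subseteq C^l$ then $j_l\notin B$, for otherwise (T2) would give $j_l\in H(B)\subseteq C$. Hence $B\subseteq C^{l+1}$.

**2.2. *Factorisation.*** Each vertex carries a variable with a finite range of at least two values. A *cell* $(\mathbf x,\mathbf y)$ is a joint value of the exogenous and endogenous variables. We write $\mathsf S_j$ and $\mathsf S_A$ for summation over the variable $j$ and over the variables in $A$. Inequalities between functions hold cell by cell.

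Suppose that for each intrinsic $C$ we have a strictly positive function $k_C$ of the variables in $\bar C$. For admissible $A$, let $k_A$ be the product of the $k_C$ over the districts of $A$, with $k_\emptyset=1$. We call $k$ a *subsystem* if

$$\mathsf S_j k_C\le k_{C\setminus j}\qquad\text{for all intrinsic }C\text{ and }j\in H(C),\tag{SK}$$

with equality whenever $C$ is complete. It is a *system* if equality always holds.

LEMMA 2. *Let $k$ be a subsystem.*

(i) *If $A$ is admissible and $j\in H(A)$, then $\mathsf S_jk_A\le k_{A\setminus j}$ and $\mathsf S_Ak_A\le1$. Both are equalities for a system.*

(ii) *For every intrinsic $C$ we have $k_{V_n}\le k_C\le1$.*

(iii) *In a system, each $k_C$ is obtained from $k_{V_n}$ by a fixed sequence of sums, products and quotients.*

PROOF. By (T3), the only factor of $k_A$ involving the variable $j$ is that of its own district, and by (T2) we may apply (SK) to this factor. Repeating the step gives (i). It follows that $k_C\le1$. Hence $k_A\le k_C$ for each district $C$ of $A$, and since also $k_C\le k_{C\setminus j}$ we obtain (ii).

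In a system, $k_{A_j}$ and $k_{A_j\setminus j}$ are obtained from $k_A$ by summation. For a district $C$ of $A$, the product $\prod_{j\in C}k_{A_j}/k_{A_j\setminus j}$ telescopes to $k_C$. This formula, due to Tian and Pearl (2002), gives (iii).

The *model* $\mathcal M$ of the diagram consists of the distributions

$$p=p_x\,q_{V_n},$$

where $q$ is a system and $p_x$ is a strictly positive distribution of the exogenous variables which is Markov over the lines. In the absence of arcs this is the factorisation of Kiiveri *et al.* (1984). Under (O) it is the conditional independence model of the diagram, and under (N) the nested Markov model, in each case conditionally on the exogenous variables; see Evans and Richardson (2014, 2019). Our proofs use only the definition just given. By Lemma 2, $\mathcal M$ is closed in the set of strictly positive distributions.

EXAMPLE 1 (continued). Apart from normalisations, the equations are

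$$\mathsf S_3q_{234}=q_2q_4,\qquad \mathsf S_4q_{234}=q_{23},\qquad \mathsf S_3q_{23}=q_2,\qquad \mathsf S_2q_{23}=q_3 .$$

They say that $X_1$ is independent of $Y_3$, and is independent of $Y_4$ given $Y_2$.

**2.3. *The main theorem.*** A *table* is a non-negative real function $n$ on the cells, and its log-likelihood is $\ell(p)=\sum n\log p$. If $n$ is positive, that is, has no zero entry, then $\ell$ attains a maximum on $\mathcal M$. We call $p\in\mathcal M$ *stationary* if

$$\ell(r)\le\ell(p)+o(\|r-p\|)\qquad\text{as }r\to p\text{ in }\mathcal M .$$

Every local maximum is stationary, as is every solution of the likelihood equations in a regular parametrisation.

THEOREM. *Fix a recursive diagram and the ranges of its variables, and consider the following statements.*

(1) *Every intrinsic set with three or more terminal vertices is complete.*

(2) *For all $p,p'\in\mathcal M$ and $0<w<1$ there is an $r\in\mathcal M$ with $r\ge p^{1-w}p'^{\,w}$.*

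(3) *For every table, each stationary point is a global maximum of the likelihood, and for every positive table there is exactly one stationary point.*

(4) *Every positive table has exactly one maximum likelihood estimate.*

*Then* (2), (3) *and* (4) *are equivalent, and they follow from* (1). *If the diagram is ancestral and every endogenous vertex has a private cause, then all four are equivalent.*

We begin by putting back the lost probability.

LEMMA 3. *If* (1) *holds, then for every subsystem $k$ there is a system $q$ with $q_C\ge k_C$ for all intrinsic $C$.*

PROOF. For complete $C$ put $q_C=k_C$. The required equations hold because $C\setminus j$ is again complete or empty.

The other sets are treated in order of increasing size. Let $C$ be one of them, and for $j\in H(C)$ put

$$d_j=q_{C\setminus j}-\mathsf S_jk_C .$$

This function does not involve the variable $j$, and it is non-negative since $q_{C\setminus j}\ge k_{C\setminus j}$. If $H(C)=\{a\}$, let $q_C=k_C+d_a/m_a$, where $m_a$ is the number of values of the variable $a$.

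Otherwise $H(C)=\{a,b\}$. The argument of Lemma 2(i), applied to the smaller sets already treated, gives

$$\mathsf S_bd_a=q_{C\setminus\{a,b\}}-\mathsf S_a\mathsf S_bk_C=\mathsf S_ad_b .$$

Call this common value $d$, and put

$$q_C=k_C+d_ad_b/d .\tag{J}$$

Where $d=0$ both $d_a$ and $d_b$ vanish, and the last term is read as zero. Then $\mathsf S_aq_C=\mathsf S_ak_C+d_a=q_{C\setminus a}$, and similarly for $b$. In both cases $q_C\ge k_C$, and $q_C$ involves only the variables in $\bar C$.

PROOF OF THE THEOREM. (1) *implies* (2). Let $q$ and $q'$ be the systems of $p$ and $p'$, and define

$$k_C=\begin{cases}(1-w)q_C+wq'_C&\text{if }C\text{ is complete},\\[2pt] q_C^{1-w}\,q_C'^{\,w}&\text{otherwise}.\end{cases}\tag{M}$$

The inequality of the means gives $k_A\ge q_A^{1-w}q_A'^{\,w}$ for all admissible $A$. For complete $C$ the equations (SK) are linear, so they hold for $k$. For any other $C$, Hölder's inequality gives

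$$\mathsf S_jk_C\le q_{C\setminus j}^{1-w}\,q_{C\setminus j}'^{\,w}\le k_{C\setminus j}.$$

Thus $k$ is a subsystem, and Lemma 3 supplies a system $\tilde q\ge k$.

By the Hammersley–Clifford theorem, $p_x^{1-w}p_x'^{\,w}$ is a multiple of a Markov distribution $r_x$, and by Hölder's inequality the multiplier is at most one. Hence $r=r_x\tilde q_{V_n}$ is as required.

(2) *implies* (3). Let $p$ be stationary and $p'\in\mathcal M$, and take $r_w$ as in (2). As $w\to0$ we have $r_w\ge p-O(w)$. Both distributions have total one, so $\|r_w-p\|=O(w)$. Therefore

$$w\{\ell(p')-\ell(p)\}\le\ell(r_w)-\ell(p)\le o(w),$$

and $\ell(p')\le\ell(p)$.

If a positive table had two maxima $p\ne p'$, then $\sqrt{pp'}$ would have total less than one. So $r_{1/2}$ would exceed it in some cell, and would have a greater likelihood than $p$.

(3) *implies* (4). This is immediate.

(4) *implies* (2). For a positive table $n$, let $\hat p(n)$ be the estimate and $\Phi(n)$ the maximum of $\ell$. As $n$ ranges over a compact set of positive tables, the estimates stay in a compact subset of $\mathcal M$. Uniqueness therefore makes $\hat p$ continuous. The difference $\Phi(n')-\Phi(n)$ lies between $\sum(n'-n)\log\hat p(n)$ and $\sum(n'-n)\log\hat p(n')$, so $\Phi$ is differentiable with gradient $\log\hat p$.

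Put $\theta=(1-w)\log p+w\log p'$, so that $\Phi(n)\ge\sum n\theta$. For $\delta>0$, the function

$$\Phi(n)-\sum n\theta-\delta\sum\log n$$

attains a minimum among positive tables of total one, since it tends to infinity at the boundary. At the minimum, $\log\hat p-\theta-\delta/n$ has the same value $\kappa$ in every cell. Multiplying by $n$ and summing gives $\kappa\ge-\delta N$, where $N$ is the number of cells. Hence $\hat p\ge e^{\theta-\delta N}$. Any limit point of these distributions as $\delta\to0$ is at least $e^\theta$, and so belongs to $\mathcal M$.

The last assertion of the theorem is proved in 2.4.

COROLLARY. (i) *Under* (O), *statement* (3) *holds if each district of $V_n$ is either complete or contained in the union of two chains of arrows.*

(ii) *An ancestral diagram satisfies* (1) *if and only if* (4) *holds for every diagram obtained from it by adjoining exogenous vertices and arrows out of them.*

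PROOF. Under (O), a chain of arrows contains at most one terminal vertex of any set, which gives (i). For (ii), note that (1) concerns only the endogenous part of the diagram, and that private causes may be adjoined.

Part (i) covers Example 1 and the panel models mentioned in the Introduction. The next example shows that private causes cannot simply be omitted from the converse.

EXAMPLE 3. The cycle $1\leftrightarrow2\leftrightarrow3\leftrightarrow4\leftrightarrow1$, with no exogenous vertices, violates (1). Its model says that $Y_1$ is independent of $Y_3$, and $Y_2$ of $Y_4$. Given $p$ and $p'$ in the model, put $k=p^{1-w}p'^{\,w}$, and let $\mu_j$ be the $j$th margin of $(1-w)p+wp'$. By Hölder's inequality and the inequality of the means, the margins of $k$ on $\{1,3\}$ and $\{2,4\}$ are at most $\mu_1\mu_3$ and $\mu_2\mu_4$. The two deficits have the same total, and joining them as in (J) gives an $r\ge k$ in the model. So (2), (3) and (4) hold.

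**2.4. *Necessity of the condition.*** Assume that the diagram is ancestral and that each endogenous $j$ has a private cause $j^*$. Let $C$ be an intrinsic set which is not complete and for which $H=H(C)$ has at least three elements. We shall construct a table having a stationary point which is not a maximum, so that (3) fails.

For each vertex $i$, choose a strictly positive distribution $\pi_i$ on its range, and a function $z_i$ on that range with values $\pm1$ and mean zero under $\pi_i$. The product $\pi=\prod\pi_i$ belongs to $\mathcal M$. We write $E$ for expectation under $\pi$, $E_j$ for averaging over the variable $j$ alone, and $z_R=\prod_{i\in R}z_i$. In terms of $g_A=q_A/\prod_{j\in A}\pi_j$, the equations of a system read $E_jg_B=g_{B\setminus j}$.

Call a set $R\subseteq V$ *free* if $H(B)\subseteq R\subseteq\bar B$ for some intrinsic $B$.

LEMMA 4. *Let $\lambda=1+\sum_Rc_Rz_R$ be non-negative, where each $R$ in the sum meets $V_n$ and is not free. Then $\pi$ is stationary for the table $\lambda\pi$.*

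PROOF. Let $r\in\mathcal M$ and $\varepsilon=\|r-\pi\|$. By Lemma 2(iii), the functions $g_A$ belonging to $r$ are $1+O(\varepsilon)$.

We show by induction on $|A|$ that $E(z_Rg_A)=O(\varepsilon^2)$ for all admissible $A$ and each $R$ in the sum. This is clear if $A$ is empty. If $A$ has several districts $B$, it follows from

$$g_A=1+\sum_B(g_B-1)+O(\varepsilon^2).$$

If $A$ is intrinsic, there are two possibilities. Either $R\not\subseteq\bar A$, and the expectation is zero; or some $j\in H(A)$ lies outside $R$, and it equals $E(z_Rg_{A\setminus j})$.

The exogenous margin of $\lambda\pi$ is $\pi_x$, and $Eg_{V_n}=1$. Hence

$$\ell(r)-\ell(\pi)=E\log(r_x/\pi_x)+E(\lambda\log g_{V_n})\le E\{\lambda(g_{V_n}-1)\}=O(\varepsilon^2).$$

This proves the lemma.

Two observations will serve to recognise sets which are not free.

(a) *If $R\cap V_n\subseteq C$, and $R$ contains $h^*$ but not $h$ for some $h\in H$, then $R$ is not free.* For suppose that $H(B)\subseteq R\subseteq\bar B$. Then $B\subseteq C$ by Lemma 1, and $h^*\in\bar B$ forces $h\in B$. So $h\in H(B)\subseteq R$ by (T2), a contradiction.

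(b) *If $B$ is intrinsic, $a\in\bar B$, and each vertex of $H(B)$ is $a$ or an ancestor of $a$, then $B=\{a\}$.* By (T1), each vertex of $B$ is $a$ or an ancestor of $a$. Since there are no cycles, $a$ is not a direct cause of any of them, so $a\in B$. As the diagram is ancestral, $a$ has no arc within $B$, and so $B=\{a\}$.

*Case 1: some pair $\{a,c\}\subseteq H$ is not free.* Put

$$\beta=z_{H\setminus\{a,c\}}\,z_{a^*}z_{c^*},\qquad\lambda=1+z_az_c+\beta(z_a+z_c).$$

Then $\lambda=4$ where $z_a=z_c=\beta$, and $\lambda=0$ elsewhere. (Its non-negativity is Boole's inequality for three signs.) The term $\beta z_a$ involves $c^*$ but not $c$, and $\beta z_c$ involves $a^*$ but not $a$. By (a) and Lemma 4, $\pi$ is stationary for $\lambda\pi$.

Now let $g=g^0+\varphi$, where $\varepsilon>0$ is small and

$$g^0=(1+\varepsilon z_a)(1+\varepsilon z_c),\qquad\varphi=-2\varepsilon\beta z_az_c .$$

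Wherever $\lambda>0$ we have $g=1+\varepsilon^2$, so $\ell(g\pi)>\ell(\pi)$. We check below that $g\pi\in\mathcal M$.

*Case 2: every pair in $H$ is free.* We first show that $C\ne H$. Suppose that $C=H$, take distinct $a,c\in H$, and let $H(B)\subseteq\{a,c\}\subseteq\bar B$. Lemma 1 gives $B\subseteq H$, so $B=H(B)$ by (T2), and then $B=\{a,c\}$ by (T3). Thus $a\leftrightarrow c$ for every pair, and $C$ is complete, contrary to hypothesis.

Since $C$ is connected, there is therefore an arc $t\leftrightarrow c$ with $t\in C\setminus H$ and $c\in H$. By (T1), $t$ is an ancestor of some $a\in H$, and $a\ne c$ because the diagram is ancestral. Choose a third vertex $b\in H$, define $\beta$ as before, and put

$$\alpha=z_a,\qquad\gamma=z_cz_t,\qquad\tau=z_tz_{t^*},\qquad\rho=z_{b^*}.$$

Under $\pi$, the five signs $\alpha,\beta,\gamma,\tau,\rho$ are independent with mean zero. Let

$$\begin{aligned}\lambda&=\tfrac12(1+\rho)\{1+\alpha\gamma+\beta(\alpha+\gamma)\}+\tfrac12(1-\rho)(1+\tau\alpha)(1-\tau\gamma)\\&=1+\rho\alpha\gamma+\tfrac12(1+\rho)\beta(\alpha+\gamma)+\tfrac12(1-\rho)\tau(\alpha-\gamma).\end{aligned}$$

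The first line shows that $\lambda\ge0$. In the second, no non-constant term corresponds to a free set:

- $\rho\alpha\gamma$, $\rho\tau\alpha$ and $\rho\tau\gamma$ involve $b^*$ but not $b$, so (a) applies.
- $\beta\alpha$ and $\rho\beta\alpha$ involve $c^*$ but not $c$, while $\beta\gamma$ and $\rho\beta\gamma$ involve $a^*$ but not $a$, so (a) applies again.
- $\tau\alpha$ and $\tau\gamma$ correspond to $\{a,t,t^*\}$ and $\{c,t^*\}$. By (b), an intrinsic $B$ making them free would be $\{a\}$ or $\{c\}$ respectively, and then $t^*\notin\bar B$.

So $\pi$ is stationary for $\lambda\pi$. This time let $g=g^0+\varphi$ with

$$g^0=(1+\varepsilon\alpha)(1+\eta\tau+\varepsilon\gamma),\qquad\varphi=-\tfrac12\varepsilon(1+\rho)(2+\eta\tau)\alpha\beta\gamma,\qquad\eta=\varepsilon/2 .$$

Where $\lambda>0$ and $\rho=1$, we have $\alpha=\beta=\gamma$ and $g=1+\varepsilon^2+\eta\tau$. Where $\lambda>0$ and $\rho=-1$, we have $\alpha=\tau=-\gamma$ and $g=(1+\varepsilon\tau)(1-\eta\tau)$. The four values of $(\rho,\tau)$ are equally likely under $\lambda\pi$, so

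$$\ell(g\pi)-\ell(\pi)=\tfrac14\log\big[\{(1+\varepsilon^2)^2-\eta^2\}(1-\varepsilon^2)(1-\eta^2)\big]=\tfrac18\varepsilon^2+O(\varepsilon^4).$$

This is positive for small $\varepsilon$.

It remains to check, in both cases, that $g\pi\in\mathcal M$. For $A\subseteq V_n$, let $g^0_A$ be the average of $g^0$ over the endogenous variables outside $A$. In Case 2 this is

$$g^0_A=(1+\varepsilon\alpha\,[a\in A])\,(1+\eta\tau\,[t\in A]+\varepsilon\gamma\,[t,c\in A]),$$

where square brackets denote indicators. In both cases $g^0_A$ involves only variables in $\bar A$, and it is the product of its values on the districts of $A$. In Case 2 this uses the arc $t\leftrightarrow c$.

Put $g_A=g^0_A+\varphi\,[C\subseteq A]$, which is positive for small $\varepsilon$ and involves only variables in $\bar A$. It is again a product over districts, since if $C\subseteq A$ then one district contains $C$ and the others contribute the factor 1.

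Finally let $B$ be intrinsic and $j\in H(B)$. The equation $E_jg_B=g_{B\setminus j}$ is clear unless $j\in C\subseteq B$. In that event $j\in H$ by (T2), so $E_j\varphi=0$ and the equation again holds. Thus $g\pi\in\mathcal M$, and the proof of the theorem is complete.

REMARK. We may take $\pi$ to be rational. Adding a small rational multiple of $\pi$ to $\lambda\pi$ and clearing denominators then gives a table of positive integers for which $\pi$ is stationary but not a maximum.

## 3. Fitting by convex programming

The exogenous factor $p_x$ is fitted separately, as an ordinary log-linear model. For the remaining factor we consider the programme

$$\text{maximise }\ \sum n\log k_{V_n}\quad\text{over all subsystems }k.\tag{CP}$$

Take as unknowns the values of $k_C$ for complete $C$, and those of $\theta_C=\log k_C$ for all other intrinsic $C$. Each $\log k_A$ is then a concave function of the unknowns, and in particular so is the objective. The constraints for complete sets are linear, and the others read

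$$\log\big(\mathsf S_je^{\theta_C}\big)-\log k_{C\setminus j}\le0,$$

with a convex function on the left. Thus (CP) is a convex programme for every recursive diagram.

There are fewer intrinsic sets than cells, so the size of (CP) is polynomial in the size of the table. By Lemma 2(ii) and compactness, it has a solution whenever the table is positive. Since every system is feasible, a solution which happens to be a system gives a global maximum of the likelihood.

PROPOSITION 1. *Suppose that* (1) *holds and that the table is positive. Then for every solution $k$ of* (CP), *$k_{V_n}$ is the maximum likelihood estimate of the conditional distribution of the endogenous variables given the exogenous ones.*

PROOF. Lemma 3 gives a system $q\ge k$. As $k$ is optimal and the table is positive, $q_{V_n}=k_{V_n}$. So $q$ is optimal among subsystems, and hence among systems.

Without (1) it may be impossible to restore the lost probability by additions alone. Near the model, however, we can afford some subtractions.

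PROPOSITION 2. *Take any recursive diagram and any $p\in\mathcal M$. For all tables $n$ in some neighbourhood of $p$, every solution of* (CP) *is a system, and the maximum likelihood estimate is unique. In particular, under independent sampling from $p$, the probability that* (CP) *yields the exact estimate of the conditional distribution tends to one.*

PROOF. Let $q$ be the system of $p$. Take any sequence of positive tables $n\to p$, with corresponding solutions $k$. Orders of magnitude below refer to this sequence.

We have $\sum n\log k_{V_n}\ge\sum n\log q_{V_n}$ and $\mathsf S_{V_n}k_{V_n}\le1$. By Gibbs' inequality, every limit point of $k_{V_n}$ therefore equals $q_{V_n}$. Thus $k_{V_n}\to q_{V_n}$, and by Lemma 2(ii) all the $k_C$ are bounded away from zero.

Call $s_{C,j}=k_{C\setminus j}-\mathsf S_jk_C$ a *slack*. Put $\delta_A=\max(1-\mathsf S_Ak_A)$ and $\delta=\delta_{V_n}$, so that $\delta\to0$.

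*Every slack is $O(\delta)$.* For admissible $A$,

$$1-\mathsf S_Ak_A=\sum_{j\in A}\mathsf S_{A_j\setminus j}\big(k_{A_j\setminus j}-\mathsf S_jk_{A_j}\big).$$

The expression in parentheses is $s_{B,j}\,k_{A_j\setminus B}$, where $B$ is the district of $j$ in $A_j$. Hence $\delta_A$ is bounded above and below by constant multiples of the largest of these slacks. The slacks arising in this way for a district $C$ of $A$ are among those arising for $A$, so $\delta_C=O(\delta_A)$. Next, for any $j\in H(C)$,

$$1-\mathsf S_Ck_C=(1-\mathsf S_{C\setminus j}k_{C\setminus j})+\mathsf S_{C\setminus j}\,s_{C,j},$$

so both $\delta_{C\setminus j}$ and $s_{C,j}$ are at most $\delta_C$. Descending from $V_n$ through the intrinsic sets proves the assertion.

*There is a system $\tilde q=k+O(\delta)$.* We construct $\tilde q_C$ in order of increasing $|C|$. For non-empty $J\subseteq H(C)$, put $d_J=\tilde q_{C\setminus J}-\mathsf S_Jk_C$. By induction $\mathsf S_jd_J=d_{J\cup j}$ for $j\in H(C)\setminus J$. Also $d_{\{j\}}=\tilde q_{C\setminus j}-k_{C\setminus j}+s_{C,j}=O(\delta)$, so every $d_J$ is $O(\delta)$. Let $m_J$ be the number of joint values of the variables in $J$, and put

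$$\tilde q_C=k_C+\sum_{\emptyset\ne J\subseteq H(C)}(-1)^{|J|+1}\,d_J/m_J .$$

When $\mathsf S_j$ is applied, the terms for $J$ and $J\cup j$ cancel in pairs, leaving $\mathsf S_jk_C+d_{\{j\}}=\tilde q_{C\setminus j}$. As $\delta\to0$, these functions are eventually positive.

*Eventually $\delta=0$.* Since $n/k_{V_n}\to p_x$,

$$\begin{aligned}\sum n\log\frac{\tilde q_{V_n}}{k_{V_n}}&=\sum\frac{n}{k_{V_n}}(\tilde q_{V_n}-k_{V_n})+O(\delta^2)\\&=\sum_{\mathbf x}p_x\,(1-\mathsf S_{V_n}k_{V_n})+o(\delta)\ \ge\ \delta\{\min p_x-o(1)\}.\end{aligned}$$

The left side cannot be positive, because $k$ is optimal. So eventually $\delta=0$, all slacks vanish, and $k$ is a system. As the sequence was arbitrary, this holds throughout a neighbourhood of $p$.

For a table in this neighbourhood, let $q'$ and $q''$ be the systems of two estimates. Both solve (CP). Their mean (M) with $w=\frac12$ is a subsystem with $k_{V_n}\ge(q'_{V_n}q''_{V_n})^{1/2}$. It therefore solves (CP) too, and this inequality is an equality. Being a system, it has $\mathsf S_{V_n}k_{V_n}=1$, which forces $q'_{V_n}=q''_{V_n}$.

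The last assertion follows by applying the law of large numbers to the observed proportions.

## 4. A diagram for which fitting is hard

Unless P = NP, no efficient method can do for all tables what Proposition 2 does for those near the model. This is already so for the diagram of Example 2, whose two models coincide.

PROPOSITION 3. *There is a constant $\kappa>0$ for which the following problem is NP-hard. The input is a table of non-negative integers for the diagram of Example 2, with binary endogenous variables and arbitrary finite ranges for the two exogenous ones. The task is to compute $\sup_{\mathcal M}\ell$ to within $\kappa$ times the total count.*

PROOF. The exogenous part of the likelihood has an explicit maximum, so we need only consider the supremum $L$ of the conditional part. We use the theorem of Håstad (2001) that the maximum cut of a graph is NP-hard to approximate within any fixed factor less than $17/16$.

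Given a graph with $m$ edges, let $X_1$ and $X_2$ take values $(i,\sigma)$ and $(j,\sigma')$, where $i,j$ are vertices of the graph and $\sigma,\sigma'=\pm1$. Let $Y_3,Y_4,Y_5$ take values $\pm1$. For $e=\pm1$, let $T(i,j,e)$ be the table with one observation in each of the eight cells having these $i,j$ and satisfying

$$y_3=\sigma\sigma'y_4=ey_5 .$$

*An upper bound for one table.* For a member of the model, let $\alpha_i$ be the average over $\sigma$ of $P(Y_3=1\mid i,\sigma)$, and define $\gamma_j$ similarly for $Y_5$. Fix $i,j$, and choose $\sigma,\sigma'$ independently and uniformly. We claim that the signs $Y_3$, $\sigma\sigma'Y_4$ and $eY_5$ are then pairwise independent, and that the second has mean zero. Indeed, the law of $(Y_3,Y_4)$ does not depend on $\sigma'$, that of $(Y_4,Y_5)$ does not depend on $\sigma$, and that of $(Y_3,Y_5)$ is $q_3q_5$.

Suppose that the first and third signs equal $+1$ with probabilities $\alpha$ and $\gamma$, and put $u=\alpha\gamma$ and $v=(1-\alpha)(1-\gamma)$. Let $P$ and $Q$ be the probabilities that all three signs are $+1$ and that all three are $-1$. Pairwise independence gives

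$$P+Q=\tfrac12(u+v),\qquad0\le P\le u,\qquad0\le Q\le v .$$

Let $F(\alpha,\gamma)$ be the largest value of $PQ$ subject to these conditions. By concavity of the logarithm, the conditional log-likelihood of $T(i,j,1)$ is at most $4\log F(\alpha_i,\gamma_j)$, and that of $T(i,j,-1)$ is at most $4\log F(\alpha_i,1-\gamma_j)$.

The function $F$ is continuous, and symmetric in $u$ and $v$. It equals $(u+v)^2/16$ for $v\le u\le3v$, and $v(u-v)/2$ for $u\ge3v$. It is homogeneous of degree two in $(u,v)$, and $\sqrt u+\sqrt v\le1$ with equality exactly when $\alpha=\gamma$. So its maximum is attained only with $\alpha=\gamma$.

Put $\alpha=\gamma=1-d$ with $d\le\frac12$. Then $F=d^2(1-2d)/2$ as long as $u\ge3v$, and $F$ decreases with $d$ thereafter. Hence the maximum of $F$ is $1/54$, attained only at $(\frac13,\frac13)$ and $(\frac23,\frac23)$. We also have $F(\frac13,\frac23)=F(\frac23,\frac13)=1/81$.

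These four values are realised by pairwise independent signs $\xi_1,\xi_2,\xi_3$. For $1/81$, take them mutually independent. For $1/54$, add $\xi_1\xi_2\xi_3/18$ to the independent law at $(\frac13,\frac13)$, and subtract it at $(\frac23,\frac23)$.

*The reduction.* Fix $0<\delta<1$. There is an integer $W$ such that

$$F(\alpha,1-\gamma')\,F(\alpha,\gamma)^W F(\alpha',\gamma')^W\le(2/3)^{1-\delta}\,54^{-2W-1}$$

whenever $\alpha$ and $\alpha'$ are both greater than $\frac12$ or both at most $\frac12$. For if $(\alpha,\gamma)$ and $(\alpha',\gamma')$ are both close to maxima of $F$, the first factor is close to $1/81$. Otherwise one of the other two values of $F$ is uniformly less than $1/54$, and a large $W$ suffices.

For each edge $ij$ with $i<j$, take one copy of $T(i,j,-1)$ and $W$ copies each of $T(i,i,1)$ and $T(j,j,1)$. The sum of these tables has total count $8(2W+1)m$. Let $\mu$ be the least number of edges left uncut by a partition of the vertices into two classes. We claim that

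$$(1-\delta)\,\mu\log\tfrac32\ \le\ -\tfrac14L-(2W+1)m\log54\ \le\ \mu\log\tfrac32 .$$

For the first inequality, divide the vertices according to whether $\alpha_i>\frac12$, and apply the bounds above edge by edge.

For the second, take an optimal partition, and put $\alpha_i=\gamma_i=\frac13$ on one class and $\frac23$ on the other. For each pair $(i,j)$ carrying data, and each $\sigma,\sigma'$, give $(Y_3,\sigma\sigma'Y_4,eY_5)$ the law found above. For the other pairs use mutual independence with the same one-dimensional margins. All two-dimensional margins are then products, so the equations of the model hold. They continue to hold after mixing in a small proportion of the independent law, which restores strict positivity.

The maximum cut is $m-\mu$, and it is at least $m/2$. If first $\delta$ and then $\kappa$ are chosen small enough, an approximation to $L$ of the stated accuracy determines it within a fixed factor less than $17/16$. This completes the proof.
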